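\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Ls}{\mathcal{L}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\corr}{corr}

\title{Generalization Without Compressibility\\ in Three-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression, PAC-Bayes and mutual information bounds attribute the generalization of a model to the existence of a short approximate description of it. We show that a standard class of neural networks generalizes although no such description exists. The class consists of the three-layer ReLU networks of width $h$ within unit Frobenius distance of a Gaussian initialization. With high probability over the initialization, its sample complexity at margin $\gamma$ is polynomial in $1/\gamma$ and independent of $h$, for all data distributions. Yet for every $\eta>0$ there is a constant margin at which every lossy variable-length code, and every PAC-Bayes prior, needs $\Omega(h^{1-\eta})$ nats to reach risk $1/4$ on some separable distribution. At a margin of order $(\log h)^{-4}$ the cost is $\Omega(h)$, which is optimal up to logarithmic factors. The obstruction persists for priors that know the data distribution: every algorithm that learns the class from $n$ examples, proper or not, reveals $\Omega(h^{1-\eta}/n)$ nats about its sample on some separable distribution, as long as this quantity exceeds a constant. Hence good generalization does not imply small communication cost for these networks, which answers a question of Sefidgaran and Zaidi in this setting.
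\end{abstract}

\section{Introduction and problem setup}

Consider binary classification with examples $(X,Y)\in\mathcal X\times\{\pm1\}$ drawn from an unknown distribution $\mu$, and a training set $S\sim\mu^{\otimes n}$. The \emph{risk} of a classifier $\hat w\colon\mathcal X\to\{\pm1\}$ is $\Ls_\mu(\hat w)\coloneqq\Pp(\hat w(X)\ne Y)$. For a distribution $\pi$ over classifiers, $\Ls_\mu(\pi)$ is the average risk. A large family of results bounds the gap between risk and training error by a quantity of order
\begin{equation}
\sqrt{\KL(\pi\|Q)/n}, \label{eq:generic}
\end{equation}
where $\pi$ is the law of a perturbed or compressed version of the trained model and $Q$ is a prior, or codebook. The family includes PAC-Bayes bounds~\cite{mca,nbs}, mutual information bounds~\cite{xr}, and the compression bounds~\cite{arora,zhou,lotfi} behind several non-vacuous guarantees for deep networks. Sefidgaran and Zaidi~\cite{sz}, building on~\cite{sgrs}, derive many such results from one principle: a model that admits a lossy variable-size code of low rate generalizes. They close by asking whether small communication cost and good generalization can be reconciled. We study the missing direction. \emph{If a class of networks generalizes, must it be compressible?}

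Several limitations of~\eqref{eq:generic} are known. In stochastic convex optimization, the weights may carry much information about the sample~\cite{hag,livni}, but lossy compression repairs the bounds on those examples~\cite{sz,snz}. For thresholds on a line, information and PAC-Bayes bounds fail~\cite{bmnsy,lm}, but the failure relies on unbounded precision and disappears under a margin condition. In communication complexity, the VC dimension governs one-way communication under product distributions~\cite{knr}, and description by a fixed prior corresponds to one-way communication under arbitrary distributions~\cite{fx}. Sherstov~\cite{she} showed that product and non-product complexity can be maximally far apart, using random matrices of exponential size. Communication lower bounds for inference with some graph networks are given in~\cite{gil}. For norm-bounded feedforward networks, the evidence has pointed towards compressibility. Networks near their initialization have short approximate descriptions when the activation is smooth~\cite{dg19} or when there are two layers~\cite{dg24}; see also~\cite{wwz} on compressing a fixed wide network.

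We consider the class proposed by Nagarajan and Kolter~\cite{nk}, at depth three. Let $h$ be a large even integer, let $\mathcal X$ be the unit ball of $\R^{4h}$, and let $\sigma(t)=\max(t,0)$ act coordinate-wise. The initialization $G=(G_1,G_2)\in\R^{h\times4h}\times\R^{h\times h}$ has independent $\mathcal N(0,1/h)$ entries. The hypothesis space $\mathcal W$ consists of all $w=(\Delta_1,\Delta_2,b_1,b_2,u,u_0)$ whose six components have Euclidean (Frobenius) norm at most one, and
\begin{equation}
z(x,w)\coloneqq\sigma\big((G_1+\Delta_1)x+b_1\big),\qquad
f_w(x)\coloneqq u^{\top}\sigma\big((G_2+\Delta_2)z(x,w)+b_2\big)+u_0 . \label{eq:net}
\end{equation}
The initialization is drawn once and is public. Priors, algorithms and data distributions may all depend on it.

\textbf{Contributions.} We show that for this class generalization and compressibility are almost as far apart as they can be.
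\begin{itemize}
\item The sample complexity at margin $\gamma$ is at most $(2/\gamma)^{O(1)}$, whatever the width and the distribution (Theorem~\ref{th:gen}).
\item At a margin of order $k^{-4}$, conveying \emph{any} classifier of risk $1/4$ costs $\Omega(h^{1-2/k})$ nats (Theorem~\ref{th:rate}). Plain quantization costs $O(h)$ nats at constant margin. Thus the linear dependence on the width in the complexity term of~\cite{nbs} is not needed for generalization, but no choice of prior, posterior or lossy code can lower its exponent.
\item If the prior may depend on $\mu$, every learning algorithm still pays $\Omega(h^{1-2/k}/(k^4n))$ nats (Theorem~\ref{th:oracle}).
\end{itemize}
The reason for the gap is the one found in~\cite{she}. Uniform convergence only involves inputs that are independent of the model, and on these the random layer acts mostly as noise. A code must also work on test inputs that are correlated with the model.

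Section~\ref{sec:rate} defines the compression rate. Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them to known types of bounds. The proofs are in the appendices.

\paragraph*{Notations} Logarithms are natural, $[m]=\{1,\ldots,m\}$, and $\odot$ is the coordinate-wise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change from line to line, and $h$ exceeds an absolute constant. All maps are assumed measurable. We use standard facts on nets, Bernstein's inequality and Gaussian concentration~\cite{ver}, and on Hermite expansions and hypercontractivity~\cite{od}. In particular, the singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt b\pm(\sqrt a+t)$ with probability at least $1-2e^{-t^2/2}$. Hence, with probability at least $1-e^{-ch}$,
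\begin{equation}
\text{the singular values of $G_1$ lie in $[1/2,4]$, and }\|G_2\|\le3. \label{eq:norms}
\end{equation}

\section{Compression rate of a class of networks}\label{sec:rate}

A distribution $\mu$ is called \emph{$\gamma$-separable} if some $w\in\mathcal W$ satisfies $Yf_w(X)\ge\gamma$ almost surely. Since we aim at lower bounds, we use a permissive notion of compression.

\begin{definition}[Compression rate]\label{def:rate}
The compression rate of the class at margin $\gamma$ is
\[
\mathcal R(\gamma)\coloneqq\inf_{Q}\ \sup_{\mu\ \gamma\text{-separable}}\ \inf_{\pi\colon\Ls_\mu(\pi)\le1/4}\KL(\pi\|Q),
\]
where $Q$ and $\pi$ are distributions over arbitrary classifiers.
\end{definition}

The compressed model need not be a network, it need not be close to the original weights, and the encoder may know $\mu$. The definition covers variable-length codes. Indeed, suppose that a sender and a receiver share randomness, and that a prefix-free message of expected length $L$ bits lets the receiver build a classifier of expected risk at most $1/4$. By Kraft's inequality, there is a law on messages that gives each one probability at least $2^{-\text{length}}$. Let $Q$ be the law of the receiver's output on such a random message. Data processing gives $\KL(\pi\|Q)\le L\log2$. So $\mathcal R(\gamma)$ is a lower bound on the worst-case communication cost in nats.

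An upper bound follows from quantization.

\begin{lemma}\label{lem:net}
Assume~\eqref{eq:norms} and let $\epsilon\in(0,1/2]$. There are finite sets $\mathcal X_\epsilon\subset\mathcal X$ and $\mathcal W_\epsilon\subset\mathcal W$ with $\log(|\mathcal X_\epsilon||\mathcal W_\epsilon|)\le Ch\epsilon^{-2}\log(1/\epsilon)$, and rounding maps onto them, such that rounding $x$, $w$ or both changes $f_w(x)$ by at most $C\epsilon$. In $\mathcal W_\epsilon$, each of $\Delta_1,\Delta_2$ is a sum of at most $\epsilon^{-2}$ matrices $pq^\top$ with $\|p\|,\|q\|\le1$.
\end{lemma}
\begin{IEEEproof}
The function $f_w(x)$ is $C$-Lipschitz in $x$ and in each component of $w$, with the spectral norm on matrices. Delete the singular values of $\Delta_i$ that are below $\epsilon$. What remains has the form $UV^\top$, where $U,V$ have at most $\epsilon^{-2}$ columns, $\|U\|_F\le1$ and $\|V\|\le1$. Now use volumetric $\epsilon$-nets for $U$, $V$, $x$ and the remaining components of $w$.
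\end{IEEEproof}

Taking $\epsilon=c\gamma$ and $Q$ uniform on $\mathcal W_\epsilon$ gives
\begin{equation}
\mathcal R(\gamma)\le Ch\gamma^{-2}\log(2/\gamma),\qquad \gamma\in(0,1]. \label{eq:upper}
\end{equation}

\section{Generalization and compressibility of the class}\label{sec:main}

\subsection{Width-independent generalization bound}

Points $x_1,\ldots,x_n$ are \emph{$\gamma$-shattered} if there are levels $r_1,\ldots,r_n$ such that, for each $y\in\{\pm1\}^n$, some $w\in\mathcal W$ has $y_i(f_w(x_i)-r_i)\ge\gamma$ for all $i$. Let $\fat_\gamma$ be the largest such $n$. Let $\hat\Ls_\gamma(S,w)$ be the fraction of training examples with $Yf_w(X)<\gamma$. The following theorem is proved in Appendix~\ref{app:gen}.

\begin{theorem}\label{th:gen}
With probability at least $1-e^{-ch}$ over $G$, we have $\fat_\gamma\le(2/\gamma)^C$ for all $\gamma\in(0,1]$.
\end{theorem}

By the margin bound of Bartlett~\cite[Theorem~2]{bar}, for such $G$ and for every $\mu$, $\gamma$ and $\delta$, with probability at least $1-\delta$ over $S$,
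\begin{equation}
\forall w\in\mathcal W\colon\quad \Ls_\mu(\sign f_w)\le\hat\Ls_\gamma(S,w)+C\sqrt{\frac{(2/\gamma)^C\log^2(2n)+\log(1/\delta)}{n}}. \label{eq:uc}
\end{equation}
Minimizing $\hat\Ls_\gamma$ therefore learns every $\gamma$-separable distribution to risk $0.01$ from $(2/\gamma)^C$ examples. Whether this class has width-independent complexity was asked in~\cite{nk}. For our purpose it is essential that the bound holds for inputs chosen after $G$, because the distributions in the next two theorems are chosen in this way. The proof conditions sequentially on products with the Gaussian matrix, a technique familiar from approximate message passing~\cite{bm}.

\subsection{Lower bound on the compression rate}

For an integer $k$, write $\gamma_k\coloneqq c/k^4$, where $c$ is a sufficiently small absolute constant. The next theorem is proved in Appendix~\ref{app:rate}.

\begin{theorem}\label{th:rate}
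With probability at least $1-\exp(-ch^{1/3})$ over $G$, for every integer $3\le k\le\lceil\log h\rceil$,
\[
\mathcal R(\gamma_k)\ge c\,h^{1-2/k}.
\]
\end{theorem}

For fixed $k$, the sample complexity is bounded while the rate grows as $h^{1-2/k}$ or faster. For $k=\lceil\log h\rceil$, the sample complexity is polylogarithmic and the rate is $\Omega(h)$, which matches~\eqref{eq:upper} up to logarithmic factors. The networks used in the proof have $\Delta_1=\Delta_2=0$ and differ only in their biases. So in the latter regime a constant number of nats per varying parameter is unavoidable. Depth three is the smallest depth at which this can happen: for two layers the rate is at most $(2/\gamma)^C\log h$, as noted at the end of Appendix~\ref{app:gen}.

In the construction, the first-layer biases hold a key $v\in\{\pm1\}^{h/2}$. The second layer computes random projections of $v\odot\xi$, where $\xi$ is a Gaussian part of the input. The rest of the input switches second-layer neurons on and off, with a label-dependent bias that is orthogonal to all polynomials of degree below $k$ in these projections. The ReLU detects this bias, and a short description of $v$ does not. The second-moment argument is modeled on the lower bounds for hidden matching and hidden hypermatching~\cite{gkkrw,vy}. The moment-matching function comes from $L^1$ duality, as in~\cite{dkpz}.

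\subsection{Distribution-dependent priors}

In mutual information bounds, and in the framework of~\cite{sz}, the prior may depend on $\mu$. Theorem~\ref{th:rate} says nothing about such priors. The next result, proved in Appendix~\ref{app:oracle}, covers them. A \emph{learning algorithm} is any map $S\mapsto\pi_S$ from samples to distributions over classifiers. It may include any perturbation or compression of a trained model.

\begin{theorem}\label{th:oracle}
With probability at least $1-\exp(-ch^{1/3})$ over $G$, the following holds. Let $3\le k\le\lceil\log h\rceil$ and $n\ge1$ be such that
\[
R\coloneqq\frac{c\,h^{1-2/k}}{k^4\,n}\ge1 .
\]
For every learning algorithm and every assignment of priors $\mu\mapsto Q_\mu$, there is a $\gamma_k$-separable $\mu$ such that, with probability at least $1-e^{-R}$ over $S\sim\mu^{\otimes n}$,
\[
\Ls_\mu(\pi_S)>1/4\qquad\text{or}\qquad\KL(\pi_S\|Q_\mu)>R .
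\]
\end{theorem}

The statement has the form of the theorem of Livni and Moran on thresholds~\cite{lm}. Here the lower bound is polynomial in the size of the model, and it holds at constant margin. The proof blurs the key slightly in each example, in the spirit of the fingerprinting argument of~\cite{livni}.

\section{Applications}\label{sec:app}

Fix an initialization for which the three theorems hold, and fix $k$.

\subsection{PAC-Bayes and compression bounds}

Call $B(S)$ a \emph{compression certificate} for an algorithm if it has two properties. First, for every $\mu$, $\Ls_\mu(\pi_S)\le B(S)$ with probability at least $1-\delta$. Second, $B(S)>1/4$ whenever $\KL(\pi_S\|Q_\mu)>n$. The usual Occam and PAC-Bayes bounds have both properties. The bounds of~\cite{nbs,arora,zhou,lotfi} are obtained through such a certificate for a perturbed or compressed network.

\begin{corollary}\label{cor:pb}
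For every algorithm and every compression certificate, there is a $\gamma_k$-separable $\mu$ on which
\begin{itemize}
\item[i.] $\Pp(B(S)\le1/4)\le\delta$, if the prior does not depend on $\mu$ and $n\le ch^{1-2/k}$;
\item[ii.] $\Pp(B(S)\le1/4)\le\delta+e^{-n}$, if the prior may depend on $\mu$ and $n\le ch^{1/2-1/k}/k^2$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
If $B(S)\le1/4$ and the certificate is correct, then $\Ls_\mu(\pi_S)\le1/4$ and $\KL(\pi_S\|Q_\mu)\le n$. Apply Theorem~\ref{th:rate} in the first case, and Theorem~\ref{th:oracle}, where $R\ge n$, in the second.
\end{IEEEproof}

On the same distributions, \eqref{eq:uc} certifies risk $0.01$ from $k^C$ examples.

\subsection{Mutual information bounds}

\begin{corollary}
Let $R\ge1$ be as in Theorem~\ref{th:oracle}. If an algorithm has expected risk at most $1/8$ on every $\gamma_k$-separable distribution, then its output $\hat W$ satisfies $I(S;\hat W)\ge R/8$ on one of them.
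\end{corollary}
\begin{IEEEproof}
Let $Q_\mu$ be the marginal law of $\hat W$, so that $I(S;\hat W)=\E\,\KL(\pi_S\|Q_\mu)$. By Markov's inequality, $\Ls_\mu(\pi_S)>1/4$ has probability at most $1/2$. On the distribution given by Theorem~\ref{th:oracle}, the divergence therefore exceeds $R$ with probability at least $1/2-e^{-1}>1/8$.
\end{IEEEproof}

\subsection{Bounds that are not ruled out}

Our results do not cover priors that depend on the training sample or on a supersample, as in sample compression and conditional mutual information~\cite{stz}. Such a prior is not available to a receiver who has not seen the data. The lossy bounds of~\cite{sgrs,sz} also allow a compressed model that is chosen with knowledge of $\mu$, or that does not classify well. The rate can then be zero, but the distortion term contains the generalization error of the original model and must be bounded by other means. Finally, the hard distributions depend on $G$. This is the order of quantifiers needed for a distribution-free guarantee around a given base model. We make no claim about guarantees that hold only with high probability over $G$ for a distribution fixed beforehand.

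\section{Conclusion and future works}

Three-layer ReLU networks near a Gaussian initialization generalize from a number of examples that does not depend on the width. The cost of communicating them, even with large distortion, is nearly linear in the width. Compressibility is thus sufficient but not necessary for generalization in this class, and knowledge of the data distribution by the prior does not close the gap.

Three questions remain open. The exponent $C$ in Theorem~\ref{th:gen} is large, and we have not optimized it. For distribution-dependent priors, the sample size at which certificates become useful lies between about $\sqrt h$ and $h$. Finally, our learner minimizes the empirical margin risk and is not claimed to be efficient. It would be interesting to obtain the same separation on distributions that gradient descent can learn.

\appendices

\medskip\noindent
Appendices~\ref{app:gen}, \ref{app:rate} and~\ref{app:oracle} prove Theorems~\ref{th:gen}, \ref{th:rate} and~\ref{th:oracle}. The first is independent of the other two and has its own notation.

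\section{Proof of Theorem~\ref{th:gen}}\label{app:gen}

We first show that in any table of inputs against hypotheses, most entries can be predicted from earlier ones. We then show that the prediction can be evaluated from a short message about the hypothesis. This is incompatible with a large shattered set.

\subsection{Predicting the entries of a grid}

Let $\epsilon\in[h^{-1/2},1/2]$ be a power of two and let $M=\epsilon^{-5}$. A \emph{grid} is a choice of $x_1,\ldots,x_M\in\mathcal X_\epsilon$ and $w_1,\ldots,w_M\in\mathcal W_\epsilon$. Number the pairs $(i,j)$ lexicographically by $t\in[M^2]$, and put $z_t=z(x_i,w_j)$ and $f_t=f_{w_j}(x_i)$. Under~\eqref{eq:norms}, $\|z_t\|\le6$. Let $\Gamma$ be the Gram matrix of the $z_t$, and define
\begin{equation}
\alpha_t=(\Gamma_{<t,<t}+\epsilon^2I)^{-1}\Gamma_{<t,t},\qquad
\tau_t^2=\Gamma_{t,t}+\epsilon^2-\Gamma_{t,<t}\,\alpha_t\in[\epsilon^2,37]. \label{eq:reg}
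\end{equation}
Given vectors $g_1,g_2,\ldots\in\R^h$, let $O_t=G_2z_t+\epsilon g_t$. With the parameters of $w_j$, define
\begin{equation}
F_t=u_0+\sum_{l\in[h]}u_l\,\E_{g\sim\mathcal N(0,1)}\,\sigma\Big(\sum_{s<t}\alpha_{t,s}O_{s,l}+(\Delta_2z_t)_l+b_{2,l}+\tau_t\,g\,h^{-1/2}\Big). \label{eq:F}
\end{equation}

\begin{lemma}\label{lem:grid}
With probability at least $1-e^{-ch}$ over $G$, \eqref{eq:norms} holds and there are vectors $g_t$ of norm at most $2$ such that, for every such $\epsilon$ and every grid, $M^{-2}\sum_t(f_t-F_t)^2\le C\epsilon^2$.
\end{lemma}
\begin{IEEEproof}
Fix $G_1$ with $\|G_1\|\le4$. Note that the sets in Lemma~\ref{lem:net} do not depend on $G$. Draw $g_t\sim\mathcal N(0,I/h)$ independently for $t\le h^5$. Fix $\epsilon$ and a grid.

The $h$ coordinates of the sequence $(O_t)_t$ are independent Gaussian vectors with covariance $(\Gamma+\epsilon^2I)/h$. So, given $O_{<t}$, the vector $O_t$ has law $\mathcal N(\sum_{s<t}\alpha_{t,s}O_s,\tau_t^2I/h)$. The function
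\[
\Phi_t(o)=u_0+u^\top\sigma(o+\Delta_2z_t+b_2)
\]
is $1$-Lipschitz, and $F_t=\E[\Phi_t(O_t)\mid O_{<t}]$. By Gaussian concentration, $D_t=\Phi_t(O_t)-F_t$ satisfies $\E[e^{chD_t^2}\mid O_{<t}]\le2$. Since $h\epsilon^2\ge1$,
\[
\E\exp\Big(ch\sum_tD_t^2\Big)\le2^{M^2}\le e^{h\epsilon^2M^2}.
\]
By Lemma~\ref{lem:net}, the number of grids is at most $e^{CMh\epsilon^{-3}}=e^{Ch\epsilon^2M^2}$. Markov's inequality and a union bound give $\sum_tD_t^2\le C\epsilon^2M^2$ for all grids, except with probability $e^{-h}$.

There are at most $\log h$ values of $\epsilon$, and all $\|g_t\|\le2$ except with probability $h^5e^{-h/2}$. In that case $|f_t-\Phi_t(O_t)|\le2\epsilon$. Fubini's theorem completes the proof.
\end{IEEEproof}

\subsection{A sampling code}

Call $\varphi\colon\R^\ell\times\R^\ell\to\R$ \emph{admissible} if it is a product of two $1$-Lipschitz functions that are positively homogeneous of degree one. Then $\varphi$ is positively homogeneous of degree two, and
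\begin{equation}
|\varphi(s)-\varphi(s')|\le(\|s\|+\|s'\|)\,\|s-s'\|. \label{eq:adm}
\end{equation}
For matrices $a,d\in\R^{4h\times\ell}$, we write $a_l,d_l$ for their rows.

\begin{lemma}\label{lem:code}
Let $\omega$ be a positive probability vector on $[4h]$, let $B\ge1$ and let $\delta\in(0,1/2)$. There is a randomized encoding of the matrices $a$ with $\|a\|_F\le1$ that has the following properties.
\begin{itemize}
\item[i.] The law of the message has divergence at most $C\ell\delta^{-3}\log(B/\delta)$ from a law that does not depend on $a$.
\item[ii.] Let $\varphi$ be admissible, $\|d\|_F\le1$, and $\|d_l\|^2\le B\omega_l$ for all $l$. From the message, $\varphi$ and $d$, one can estimate $\sum_l\varphi(a_l,d_l)$ within $\delta$, with probability at least $1-\delta$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
By adding a column that $\varphi$ ignores, assume $\|a\|_F=1$. Draw an index $L$ with $\Pp(L=l)=\|a_l\|^2$. Put $\bar a=a_L/\|a_L\|$, $r=\sqrt{\omega_L}/\|a_L\|$ and $\bar d=d_L/\sqrt{\omega_L}$, and let
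\[
\Xi=\varphi(\bar a,r\bar d)-\varphi(0,r\bar d).
\]
By homogeneity, $\E\,\Xi=\sum_l\varphi(a_l,d_l)-\sum_l\varphi(0,d_l)$, and the decoder knows the last sum. By~\eqref{eq:adm}, $|\Xi|\le1+2\|d_L\|/\|a_L\|$, so $\E\,\Xi^2\le9$. Also, $\E r^2\le1$ and $\|\bar d\|\le\sqrt B$.

Let $\eta=\delta^2/(64B)$. The encoder sends the nearest point $\bar a'$ to $\bar a$ in an $\eta$-net of the sphere, the integer $j=\lfloor r/\eta\rfloor$, and, only if $j>0$, the index $L$. The decoder computes $\Xi'$ as $\Xi$ with $(\bar a',j\eta)$ in place of $(\bar a,r)$. This does not require $L$ when $j=0$. By~\eqref{eq:adm},
\[
\E|\Xi-\Xi'|\le4\eta(1+\sqrt B)\,\E(1+r\sqrt B)\le16\eta B=\delta^2/4 .
\]
Average $\lceil72\delta^{-3}\rceil$ independent repetitions. Chebyshev's inequality for $\Xi$ and Markov's inequality for $|\Xi-\Xi'|$ give part ii.

For part i, consider the reference law under which $\bar a'$ is uniform on the net, $j$ has probability $1/((j+1)(j+2))$, and $L\sim\omega$. When $j>0$ we have $\|a_L\|^2\le\omega_L/\eta^2$. Moreover $\E j\le1/\eta$. So one repetition has divergence at most $(\ell+1)\log(3/\eta)+2\log(2+1/\eta)+2\log(1/\eta)$.
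\end{IEEEproof}

\subsection{Bounding the shattering dimension}

Fix $G$ and $(g_t)$ as in Lemma~\ref{lem:grid}. Suppose that $n$ points are $\gamma$-shattered. Let $\epsilon$ be a power of two in $[c\gamma,2c\gamma]$, with $c$ small. After rounding the points and the $2^n$ witnesses by Lemma~\ref{lem:net}, the margin is still at least $\gamma/2$. If $h<\epsilon^{-2}$, then $n\le\log_2|\mathcal W_\epsilon|\le C\epsilon^{-5}$ and we are done. So assume $h\ge\epsilon^{-2}$.

Form a random grid. Its rows are given by independent uniform indices in $[n]$, and its columns by the witnesses of independent uniform patterns in $\{\pm1\}^n$. By Lemma~\ref{lem:grid} and averaging, we can fix a position $t$, and all rows and columns other than those of $t$, so that $\E(f_t-F_t)^2\le C\epsilon^2$. The remaining randomness is a uniform index $i$, with point $x$, and an independent uniform pattern $y$, with witness $w$. For $c$ small, $|f_t-F_t|\le\gamma/8$ with probability at least $0.95$.

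An encoder knows $y$ and a decoder knows $i$. Write $\Delta_1=\sum_rp_rq_r^\top$ and $\Delta_2=\sum_rp'_rq_r'^\top$ as in Lemma~\ref{lem:net}.
\begin{itemize}
\item The encoder knows the vectors $p_r,q_r,p'_r,q'_r,b_1,b_2,u$. It also knows $z_s$ and $O_s$ for the positions $s<t$ in the column of $t$.
\item The decoder knows $x$, $G_1x$ and $h^{-1/2}(1,\ldots,1)\in\R^h$. It also knows $z_s$ and $O_s$ for all other positions $s<t$.
\end{itemize}
Each party has at most $\ell=C\epsilon^{-10}$ vectors, of norm at most $20$. Pad them with zeros and arrange them as the columns of matrices $a$ and $d=d(i)$ in $\R^{4h\times\ell}$. Divide both by $20\sqrt\ell$, so that their Frobenius norms are at most one. Choose $\omega$ with $\omega_l\ge\frac1{2n}\sum_{i\in[n]}\|d_l(i)\|^2$. Then Lemma~\ref{lem:code} applies to every $d(i)$, with $B=2n$.

A \emph{query} is a sum $\sum_l\varphi(a_l,d_l)$, with $\varphi$ admissible, multiplied by a factor at most $\epsilon^{-C}$. The value $F_t-u_0$ is computed in three rounds of queries.
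\begin{enumerate}
\item The inner products $\langle q_r,x\rangle$ are queries.
\item Given these numbers, $z_{t,l}=\sigma\big((G_1x)_l+\sum_r\langle q_r,x\rangle p_{r,l}+b_{1,l}\big)$ is a homogeneous $\epsilon^{-C}$-Lipschitz function of $(a_l,d_l)$. Hence the numbers $\langle q'_r,z_t\rangle$ and all entries of $\Gamma_{\le t,\le t}$ are queries.
\item These numbers determine $\alpha_t$ and $\tau_t$ by~\eqref{eq:reg}, and $(\Delta_2z_t)_l=\sum_r\langle q'_r,z_t\rangle p'_{r,l}$. The sum in~\eqref{eq:F} is then a query.
\end{enumerate}
The decoder runs these rounds with the estimates of Lemma~\ref{lem:code}, using a fresh message for each query. The messages do not depend on the queries, so the communication is one-way. Before the third round, the decoder projects its estimate of $\Gamma_{\le t,\le t}$ onto the positive semidefinite cone.

There are at most $\epsilon^{-C}$ queries. Each round amplifies the errors of the preceding one by a factor at most $\epsilon^{-C}$, because the inverse in~\eqref{eq:reg} has norm at most $\epsilon^{-2}$ and $\tau_t\ge\epsilon$. Take $\delta=\epsilon^{C'}$ with $C'$ large, and let the encoder also send $u_0$ to precision $\delta$. Then the decoder obtains $F_t$ within $\gamma/8$ with probability at least $0.95$. Comparing this value with the level $r_i$, it recovers $y_i$ with probability at least $0.9$, on average over $i$ and $y$.

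Let $\mathsf M$ be the collection of all messages. By Fano's inequality and the independence of the $y_i$, $I(y;\mathsf M)\ge\sum_iI(y_i;\mathsf M)\ge n/3$. By Lemma~\ref{lem:code}, $I(y;\mathsf M)\le\epsilon^{-C}\log(2n)$. Hence $n\le(2/\gamma)^C$. \hfill$\blacksquare$

\medskip
A two-layer network $u^\top z(x,w)+u_0$ is computed by the first two rounds alone, with no grid. Taking $\omega$ uniform and $B=4h$ then gives a code that works for all inputs at once, at rate $(2/\gamma)^C\log h$. This is in line with~\cite{dg24}.

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Fix $k$ with $3\le k\le\lceil\log h\rceil$. A union bound over $k$ does not affect the stated probability. Let $c_1$ be a small absolute constant, and put
\[
N=h/2,\qquad m=\lfloor c_1N/k^4\rfloor,\qquad K=c_1N^{1-2/k},\qquad\beta=c_1/k^2 .
\]
The constants $c_0$ and $c_2$ below do not depend on $c_1$. Throughout, $g$ is a standard normal variable.

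\subsection{A moment-matching function}

\begin{lemma}\label{lem:psi}
There is $\psi\colon\R\to[-1,1]$ with $\E[\psi(g)g^j]=0$ for $0\le j<k$ and $\E[\psi(g)\sigma(g)]\ge c_2/k$.
\end{lemma}
\begin{IEEEproof}
By the Hahn--Banach theorem, it suffices to show that $\|\sigma-p\|_1\ge c_2/k$ for every polynomial $p$ of degree below $k$, where norms refer to the Gaussian measure. We may assume $\|p\|_1\le2$. Hypercontractivity gives $\|p\|_4\le3^{k/2}\|p\|_2$, and H\"older's inequality then gives $\|p\|_2\le3^k\|p\|_1\le2\cdot3^k$.

The squared modulus of the $j$th Hermite coefficient of $e^{i\omega g}$ is $e^{-\omega^2}\omega^{2j}/j!$. By the Chernoff bound for the Poisson law, the sum of these numbers over $j<k$ is at most $e^{k-\omega^2/2}$. Take $\omega^2=Ck$ with $C$ large. Then $|\E[p(g)\cos\omega g]|\le e^{-\omega^2/8}$. On the other hand, repeated integration by parts gives
\[
\E[\sigma(g)\cos\omega g]=-(2\pi)^{-1/2}\omega^{-2}+O(\omega^{-3}).
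\]
Hence $\|\sigma-p\|_1\ge|\E[(\sigma-p)(g)\cos\omega g]|\ge1/(8\omega^2)$.
\end{IEEEproof}

\subsection{Properties of the initialization}

Write the first $m$ rows of $G_2$ as $[A_0\ B_0]$, with $A_0,B_0\in\R^{m\times N}$. Let $\lambda=\sqrt2/(1+2\sqrt{m/N})\in[1,\sqrt2]$ and $A=\lambda A_0$. For $J\subseteq[m]$, let $A_J$ consist of the rows of $A$ indexed by $J$. For $t\in\{\pm1\}^N$, put
\[
\Lambda_{J,t}=\big\|A_J\operatorname{diag}(t)A_J^\top\big\| .
\]

\begin{lemma}\label{lem:G}
With probability at least $1-\exp(-ch^{1/3})$, \eqref{eq:norms} holds together with the following.
\begin{itemize}
\item[(a)] $(1-8\sqrt{m/N})\,I\preceq AA^\top\preceq I$.
\item[(b)] Every $q\in\R^m$ equals $B_0o$ for some $o\in[0,\infty)^N$ with $\|o\|\le4\|q\|$.
\item[(c)] For every $j\in[m]$, if $J$ is a uniform subset of size $j$ and $t$ is uniform, then $\E_{J,t}\exp(c_0N\Lambda_{J,t}^2)\le e^{K+4j}$.
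\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The singular values of $A_0$ lie within $(1\pm2\sqrt{m/N})/\sqrt2$, except with probability $2e^{-m/2}$.

(b) For a unit vector $a\in\R^m$ we have $\E\|\sigma(B_0^\top a)\|^2=1/4$. By Gaussian concentration, this norm is at least $0.4$ except with probability $e^{-ch}$. Take a union bound over a $1/20$-net of size at most $41^m$, and use $\|B_0\|\le3$. For $c_1$ small, we get $\|\sigma(B_0^\top a)\|\ge1/4$ for all unit $a$. This norm is the support function of the compact convex set $\{B_0o\colon o\ge0,\|o\|\le1\}$. The set therefore contains the ball of radius $1/4$.

(c) Fix $J$ of size $j$ and a unit vector $a\in\R^J$. Over the randomness of $A$ and $t$, the form $a^\top A_J\operatorname{diag}(t)A_J^\top a$ has the law of $(\lambda^2/h)\sum_{i\le N}t_ig_i^2$, with independent standard normal $g_i$. Here $\lambda^2/h\le1/N$. Bernstein's inequality and a $1/4$-net give, for an absolute $c_0>0$,
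\[
\Pp(\Lambda_{J,t}>r)\le2\cdot9^je^{-2c_0Nr^2},\qquad0\le r\le1 .
\]
Integrating, $\E\exp(c_0N\min(\Lambda_{J,t},1)^2)\le3\cdot9^j$. By Markov's inequality, except with probability $\sum_j2^{-j}e^{-K}\le e^{-K}$ over $A$, the average over $(J,t)$ is at most $3\cdot18^je^K\le e^{K+4j}$ for all $j$. Finally, (a) implies $\Lambda_{J,t}\le1$.
\end{IEEEproof}

From now on, $G$ is fixed and satisfies Lemma~\ref{lem:G}.

\subsection{The hard distributions}

For a key $v\in\{\pm1\}^N$, generate an example as follows.
\begin{enumerate}
\item Draw independently a uniform label $Y\in\{\pm1\}$, $\xi\sim\mathcal N(0,I_N)$ and $\zeta\sim\mathcal N(0,I_m-AA^\top)$.
\item Put $s=A(v\odot\xi)+\zeta$. Note that $s\sim\mathcal N(0,I_m)$.
\item Given these, draw independent signs $\theta_1,\ldots,\theta_m$ with means $Y\psi(s_j)$.
\end{enumerate}
The input is a function of $(\xi,\theta)$ that does not involve $v$. Let $T=C_1k$, with $C_1$ large in terms of $c_1$, and let $\kappa=1/(10T\sqrt N)$. Let $\chi\in\{0,1\}^m$ indicate the coordinates where $\theta_j=-1$. Let $o\ge0$ be the vector of least norm such that
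\[
B_0o=-\tfrac12A_0\xi-\tfrac{T}{2\lambda}\chi .
\]
If $\|\xi\|\le2\sqrt N$, let $X$ be the least-norm solution of $G_1X=\kappa(\xi,o)$. In this case $\|o\|\le4T\sqrt N$ by Lemma~\ref{lem:G}, so $\|X\|\le2\kappa(2+4T)\sqrt N\le1$. Otherwise, let $X=0$. Denote the law of $(X,Y)$ by $\nu_v$.

For two keys, let $\operatorname{dist}(v,v^*)$ be the sum of the squared norms of the columns $i$ of $A$ for which $v_i\ne v_i^*$.

\begin{lemma}\label{lem:margin}
For each key $v^*$ there is $w(v^*)\in\mathcal W$ such that $\nu_v\big(Yf_{w(v^*)}(X)<\gamma_k\big)\le h^{-3}$ whenever $\operatorname{dist}(v,v^*)\le3\beta m$.
\end{lemma}
\begin{IEEEproof}
Let $\iota\in\{0,1\}^N$ indicate the coordinates where $v^*_i=1$, and let $\kappa'=\kappa\sqrt m/(2\lambda)$. Take $\Delta_1=\Delta_2=0$ and
\[
b_1=\kappa T(v^*,0),\quad b_2=-\kappa T(A_0\iota,0),\quad u=m^{-1/2}(\underbrace{1,\ldots,1}_{m},0),\quad u_0=-\tfrac12\kappa'\,\E\sigma(g).
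\]
All have norm at most one. The event $\|\xi\|\le2\sqrt N$ fails with probability at most $e^{-N/2}$. When it holds, the first hidden layer equals $\kappa(\sigma(\xi+Tv^*),o)$, and
\[
\sigma(\xi+Tv^*)=\tfrac12\xi+\tfrac12v^*\odot\xi+T\iota+\varepsilon,\qquad\varepsilon\coloneqq\sigma(-v^*\odot\xi-T).
\]
By the choice of $o$ and $b_2$, the first $m$ pre-activations of the second layer equal
\[
\frac\kappa{2\lambda}\,(s-T\chi+r),\qquad r\coloneqq-\zeta+2A\varepsilon+A\big((v^*-v)\odot\xi\big).
\]
Since $\sigma$ is $1$-Lipschitz,
\begin{equation}
\bigg|\frac{f_{w(v^*)}(X)}{\kappa'}-\Big(\frac1m\sum_{j\colon\theta_j=1}\sigma(s_j)-\frac12\E\sigma(g)\Big)\bigg|\le\frac{\|r\|+\|\sigma(s-T)\|}{\sqrt m}. \label{eq:ideal}
\end{equation}

Put $a=c_2/k$. Given $Y$, the variables $\mathbf 1\{\theta_j=1\}\sigma(s_j)$ are independent and subgaussian, with mean $\frac12\E\sigma(g)+\frac Y2\E[\psi(g)\sigma(g)]$. By Lemma~\ref{lem:psi}, $Y$ times the inner bracket in~\eqref{eq:ideal} is at least $0.4a$, except with probability $e^{-cma^2}$.

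For the right-hand side, Lemma~\ref{lem:G}(a) and the Gaussian tail give
\[
\E\|\zeta\|^2\le\frac{8\sqrt{c_1}\,m}{k^2},\qquad\E\big\|A((v^*-v)\odot\xi)\big\|^2=4\operatorname{dist}(v,v^*)\le\frac{12c_1m}{k^2},
\]
\[
\E\|\varepsilon\|^2\le Ne^{-T^2/2},\qquad\E\|\sigma(s-T)\|^2\le me^{-T^2/2}.
\]
For $c_1$ small and then $C_1$ large, each of these is at most $m(a/100)^2$. Each of the four norms is a $2$-Lipschitz function of a standard Gaussian vector, so it is at most $\sqrt m\,a/50$ except with probability $e^{-cma^2}$. The right-hand side of~\eqref{eq:ideal} is then at most $0.1a$.

Therefore $Yf_{w(v^*)}(X)\ge0.3\kappa'a\ge c/k^4$. The total failure probability is at most $h^{-3}$, because $ma^2\ge ch/\log^6h$.
\end{IEEEproof}

\subsection{An accurate classifier carries information about the key}

For a classifier $\hat w$, let $\corr(\hat w,v)=\E_{\nu_v}[Y\hat w(X)]=1-2\Ls_{\nu_v}(\hat w)$.

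\begin{lemma}\label{lem:key}
For every classifier $\hat w$, the fraction of keys with $\corr(\hat w,v)\ge0.1$ is at most $e^{-K}$. Consequently, if a random key $V$ has density at most $2$ with respect to the uniform law, and a random classifier $\hat W$ satisfies $\E\corr(\hat W,V)\ge0.49$, then $I(V;\hat W)\ge K/3$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal V$ be the set of these keys, and suppose that its density exceeds $e^{-K}$. Write $\theta_J=\prod_{j\in J}\theta_j$ and $\psi_J(s)=\prod_{j\in J}\psi(s_j)$. Given $(s,Y)$, the density of $\theta$ with respect to the uniform law is $\sum_JY^{|J|}\theta_J\psi_J(s)$. Since $X$ is a function of $(\xi,\theta)$,
\[
\corr(\hat w,v)=\E_{\xi,\ \theta\text{ uniform}}\Big[\hat w(X)\sum_{|J|\text{ odd}}\theta_J\,\E_\zeta\,\psi_J\big(A(v\odot\xi)+\zeta\big)\Big].
\]
Average over $v\in\mathcal V$, and apply the Cauchy--Schwarz inequality and the orthonormality of the $\theta_J$. This gives
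\begin{equation}
0.01\le\sum_{J\ne\emptyset}\E_{v,v'}\,\E\big[\psi_J(s)\psi_J(s')\big]. \label{eq:second}
\end{equation}
Here $v,v'$ are independent and uniform on $\mathcal V$, and $s'=A(v'\odot\xi)+\zeta'$ with an independent copy $\zeta'$ of $\zeta$.

Fix $v,v'$ and put $t=v\odot v'$. The vectors $s_J$ and $s'_J$ are jointly Gaussian, each is standard, and their cross-covariance is $A_J\operatorname{diag}(t)A_J^\top$. By Lemma~\ref{lem:psi}, $\psi_J$ has no Hermite component of total degree below $k|J|$. Total degree is invariant under rotations, so we may diagonalize the cross-covariance. Mehler's formula and $|\psi_J|\le1$ then give
\[
\big|\E[\psi_J(s)\psi_J(s')]\big|\le\Lambda_{J,t}^{k|J|}.
\]

The vector $t$ has density at most $e^K$ with respect to the uniform law. Let $J$ be uniform of size $j$. By Lemma~\ref{lem:G}(c), the variable $U=c_0N\Lambda_{J,t}^2-2K-4j$ satisfies $\E e^U\le1$. Hence $\|\max(U,0)\|_q\le q$ for every $q\ge1$. Taking $q=kj/2$ and using $k\ge3$,
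\[
\E\,\Lambda_{J,t}^{kj}\le\Big(\frac{2K+4j+kj/2}{c_0N}\Big)^{kj/2}\le\Big(\frac{2(K+kj)}{c_0N}\Big)^{kj/2}.
\]
Since $\binom mj\le(em/j)^j$, the sets of size $j$ contribute at most $\varrho_j^{\,j}$ to~\eqref{eq:second}, where
\[
\varrho_j=\frac{em}{j}\Big(\frac{2(K+kj)}{c_0N}\Big)^{k/2}.
\]
Choose $c_1$ so that $4ec_1/c_0\le1/200$.
\begin{itemize}
\item If $kj\le K$, then $\varrho_j\le eN\big(4K/(c_0N)\big)^{k/2}=e(4c_1/c_0)^{k/2}\le1/200$.
\item If $kj>K$, then $4kj/(c_0N)\le1$, and so $\varrho_j\le(em/j)\cdot4kj/(c_0N)\le1/200$.
\end{itemize}
The right-hand side of~\eqref{eq:second} is thus at most $1/199$, a contradiction.

For the second claim, consider the event $\corr(\hat W,V)\ge0.1$. It has probability at least $0.39$ under the joint law, and at most $2e^{-K}$ under the product of the marginals. By data processing, $I(V;\hat W)\ge0.39(K-\log2)-\log2\ge K/3$.
\end{IEEEproof}

\subsection{End of the proof}

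Let $\mu_v$ be $\nu_v$ conditioned on $Yf_{w(v)}(X)\ge\gamma_k$. It is $\gamma_k$-separable, and by Lemma~\ref{lem:margin} it is within $h^{-3}$ of $\nu_v$ in total variation. Suppose that $\mathcal R(\gamma_k)<K/3$. Then there are $Q$ and $(\pi_v)_v$ with $\Ls_{\mu_v}(\pi_v)\le1/4$ and $\KL(\pi_v\|Q)<K/3$ for all $v$. Let $V$ be uniform and $\hat W\sim\pi_V$. Then $\E\corr(\hat W,V)\ge1/2-2h^{-3}\ge0.49$, while $I(V;\hat W)\le\E\,\KL(\pi_V\|Q)<K/3$. This contradicts Lemma~\ref{lem:key}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:oracle}}\label{app:oracle}

We keep the notation of Appendix~\ref{app:rate}. Choose the constant in the theorem so that $R\le\beta^2K/(100n)$. Since $R\ge1$, we have $n\le h$.

\subsection{Blurred keys}

For $p\in\R^N$, draw a key $v=\sign(p+\beta\mathbf g)$ with $\mathbf g\sim\mathcal N(0,I_N)$, and then an example from $\nu_v$. Denote the law of the example by $\bar\nu_p$. Call $p$ \emph{good} if $\E\operatorname{dist}(v,\sign p)\le2\beta m$.

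If $p$ is standard Gaussian, each coordinate of $v$ differs from that of $\sign p$ with probability $\arctan(\beta)/\pi\le\beta$. As $\|A\|_F^2\le m$, Markov's inequality shows that $p$ is good with probability at least $1/2$.

Fix a good $p$. The columns of $A$ have norm at most one, so Hoeffding's inequality gives $\operatorname{dist}(v,\sign p)\le3\beta m$ except with probability $e^{-2\beta^2m}\le h^{-3}$. By Lemma~\ref{lem:margin}, the margin event $Yf_{w(\sign p)}(X)\ge\gamma_k$ has probability at least $1-h^{-2}$ under $\bar\nu_p$. Let $\mu_p$ be $\bar\nu_p$ conditioned on this event. It is $\gamma_k$-separable.

Suppose that the theorem fails. Then, for every good $p$, the set
\[
\mathcal G_p=\big\{S\colon\Ls_{\mu_p}(\pi_S)\le1/4\text{ and }\KL(\pi_S\|Q_{\mu_p})\le R\big\}
\]
has probability at least $e^{-R}$ under $\mu_p^{\otimes n}$.

\subsection{Two joint laws}

Define a law $\Pp_0$ as follows. Draw $P\sim\mathcal N(0,I_N)$ and $Z_i=P+\beta\mathbf g_i$ for $i\in[n]$, with independent standard Gaussian $\mathbf g_i$. Draw the $i$th example of $S$ from $\nu_{\sign Z_i}$, and then $\hat W\sim\pi_S$. Put
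\[
\rho=(1+\beta^2/n)^{-1/2}\le1-\frac{\beta^2}{4n},\qquad Z=\frac\rho n\sum_{i\in[n]}Z_i .
\]
Under $\Pp_0$, the vectors $P$ and $Z$ are standard Gaussian, with correlation $\rho$ in each coordinate. The mean of the $Z_i$ is a sufficient statistic for $P$, so $P$ is independent of $\hat W$ given $Z$.

Define a second law $\Pp$ in two steps. First condition $P$ on being good. Then, given $P$, condition on the event that all $n$ examples satisfy the margin event of $P$ and that $S\in\mathcal G_P$. This event has conditional probability at least $(1-h^{-2})^ne^{-R}\ge e^{-R}/2$. Hence
\begin{equation}
\KL(\Pp\|\Pp_0)\le R+\log4 . \label{eq:tilt}
\end{equation}
Under $\Pp$, the law of $\hat W$ given all other variables is still $\pi_S$. All information quantities below refer to $\Pp$. By the definition of $\mathcal G_P$,
\begin{equation}
I(Z;\hat W\mid P)\le I(S;\hat W\mid P)\le\E\,\KL(\pi_S\|Q_{\mu_P})\le R . \label{eq:cond}
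\end{equation}

\subsection{Lower bound on $I(P;\hat W)$}

Let $V=\sign(P+\beta\mathbf g_0)$ with a fresh Gaussian vector $\mathbf g_0$. The law of $P$ has density at most $2$ with respect to the standard Gaussian law, so $V$ has density at most $2$ with respect to the uniform law. Since $S\in\mathcal G_P$,
\[
\E\corr(\hat W,V)=1-2\,\E\,\Ls_{\bar\nu_P}(\pi_S)\ge1/2-2h^{-2}\ge0.49 .
\]
Lemma~\ref{lem:key} and data processing give
\begin{equation}
I(P;\hat W)\ge I(V;\hat W)\ge K/3 . \label{eq:low}
\end{equation}

\subsection{Upper bound on $I(P;\hat W)$}

Let $H$ be a function of $\hat W$ with finitely many values. For $U$ equal to $P$, $Z$ or $(P,Z)$, let
\[
D(U)=\E\,\KL\big(\Pp_{U|H}\,\|\,\Pp_{0,U}\big).
\]
These quantities are finite by~\eqref{eq:tilt}.

Gaussian hypercontractivity states that $\E_{\Pp_0}[\phi_1(P)\phi_2(Z)]\le\|\phi_1\|_{1+\rho}\|\phi_2\|_{1+\rho}$ for nonnegative $\phi_1,\phi_2$. For each value of $H$, take $\phi_1$ and $\phi_2$ to be the densities of $\Pp_{P|H}$ and $\Pp_{Z|H}$ with respect to the Gaussian law, raised to the power $1/(1+\rho)$. Both norms equal one. The Donsker--Varadhan inequality, applied to $\log(\phi_1\phi_2)$ and averaged over $H$, yields
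\begin{equation}
D(P)+D(Z)\le(1+\rho)\,D(P,Z). \label{eq:hyper}
\end{equation}

Next we use the chain rule twice. Under $\Pp_0$, $P$ is independent of $H$ given $Z$. So, by~\eqref{eq:tilt},
\[
D(P,Z)-D(Z)=\E\,\KL\big(\Pp_{P|Z,H}\,\|\,\Pp_{0,P|Z,H}\big)\le R+\log4 .
\]
By~\eqref{eq:tilt} and~\eqref{eq:cond},
\[
D(P,Z)-D(P)=I(Z;H\mid P)+\E\,\KL\big(\Pp_{Z|P}\,\|\,\Pp_{0,Z|P}\big)\le2R+\log4 .
\]
Adding these two inequalities and using~\eqref{eq:hyper} gives $(1-\rho)D(P,Z)\le3R+\log16\le6R$. Moreover, $I(P;H)\le D(P)\le D(P,Z)$. Taking the supremum over $H$,
\[
I(P;\hat W)\le\frac{24\,nR}{\beta^2}\le0.24\,K .
\]
This contradicts~\eqref{eq:low} and proves the theorem. \hfill$\blacksquare$

\end{document}
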